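# Expanding Sweeps over Countably Many Subspaces Can Diverge in Norm in Every Fixed Order, but Converge Almost Surely When Reshuffled

Claude

*Autonomous unpublished manuscript*

The triangular method for countably many constraints visits the first $m$ constraints in its $m$th sweep. We construct a sequence of subspaces of $\ell^2$ and a starting point for which the resulting projections fail to converge in norm, wherever each new constraint is inserted in the sweep. The failure persists if the order is rearranged $O(m/(\log m)^{27})$ times in the first $m$ sweeps. We also construct independent, identically distributed subspaces for which a single pass converges almost surely, while the triangular method almost surely fails to converge in norm. In contrast, if every sweep is shuffled afresh, the projection form of the method converges weakly almost surely for every consistent countable convex split feasibility problem. For affine constraints, or constraints symmetric about a solution, one shuffle every $O(\log m)$ sweeps gives almost sure norm convergence.

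## 1. Introduction

The split feasibility problem of Censor and Elfving [1] couples a constraint on an unknown with a constraint on its linear image. Its standard solver is Byrne's projection iteration [2]. We consider countably many constraints of each kind. Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let $C_i\subset H_1$ and $Q_i\subset H_2$ be closed convex sets. The task is to find a point of

$$\Gamma=\{x:\ x\in C_i \text{ and } Ax\in Q_i \text{ for all } i\ge1\},\tag{1}$$

which is assumed nonempty.

Deng [3] proposed treating one pair of constraints at a time, in the triangular order $1;\ 1,2;\ 1,2,3;\dots$. His norm convergence theorem assumes an error bound in which a single mapping controls the distance to $\Gamma$. We ask whether the method converges in norm without any regularity assumption, at least for linear constraints, if the sweeps are well ordered or the constraints are sampled at random. We prove three results.

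1. For a suitable sequence of subspaces and starting point, **no fixed order within the sweeps gives norm convergence**, even with occasional rearrangements (Theorem 7).
2. For a suitable distribution of independent random subspaces, using each sample once converges almost surely, while **replaying the samples in the triangular order almost surely destroys norm convergence** (Theorem 8).
3. **Reshuffling restores convergence.** If each sweep of the projection method is shuffled afresh, the iterates converge weakly almost surely for every problem (1). They converge in norm if the constraints are affine or symmetric about a solution (Theorem 10).

For finitely many subspaces, the order within sweeps does not affect norm convergence, by the theorems of Halperin [4] and Sakai [5]. The divergent products of Paszkiewicz, Kopecká and Müller [6–8] use an order designed together with the subspaces. For infinite families, sufficient conditions for convergence are known for orders of periodic type [9, 10] and for greedy selection [11]. Single passes through hyperplanes are studied in [12]. In finite dimensions, shuffling once and reshuffling are compared in [13], and [14, 15] treat an example in which every fixed order is slow and reshuffling is fast. Those comparisons concern rates, whereas here convergence itself is at stake.

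Our main new device is a finite system of projections that imposes a linear constraint and is nearly *switched off by adding one more projection*, whatever the order of the sweep. We combine it with the familiar rotation of a vector by many small projections, used also in [6–8]. The positive result uses a leave-one-out argument of the kind found in [16, 17], together with Bruck's symmetry argument [18].

## 2. Preliminaries

We write $P_C$ for the metric projection onto $C$ and $d(x,C)$ for the distance to $C$. Fix $\alpha\in(0,1]$ and $\gamma>0$ with $\gamma\|A\|^2\le1$, and put

$$U_i=\big((1-\alpha)I+\alpha P_{C_i}\big)\circ\big(I+\gamma A^*(P_{Q_i}-I)A\big).\tag{2}$$

**Definition 1.** A *schedule* is a sequence $(\pi_m)$ in which $\pi_m$ is an ordering of $\{1,\dots,m\}$. Its *iterates* from $x$ are

$$x_{1,0}=x,\qquad x_{m,t}=U_{\pi_m(t)}x_{m,t-1}\quad(1\le t\le m),\qquad x_{m+1,0}=x_{m,m}.\tag{3}$$

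Convergence always refers to the whole sequence, listed chronologically. Sweep $m\ge2$ is a *rearrangement* if deleting $m$ from $\pi_m$ does not give $\pi_{m-1}$. We denote by $\Delta(m)$ the number of rearrangements among the first $m$ sweeps. A schedule has *fixed order* if $\Delta\equiv0$.

**Remark 2.** A fixed order may insert each new index anywhere in the list. Deng's order always appends it. With that order, $\alpha<1$ and $\gamma\|A\|^2<1$, iteration (3) is scheme (48) of [3] for metric projections. Our counterexamples have $Q_i=H_2$ and $\alpha=1$, so that $U_i=P_{C_i}$. This case also arises from that scheme, by taking $S_i=2P_{C_i}-I$, $T_i=I$ and $\alpha_n=1/2$.

A sequence is *Fejér monotone* with respect to $\Gamma$ if its distance to each point of $\Gamma$ is nonincreasing. Such a sequence converges weakly to a point of $\Gamma$ if all its weak sequential cluster points lie in $\Gamma$ [19, Theorem 5.5].

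Define

$$r_i(x)=d(x,C_i)+d(Ax,Q_i),\qquad \Phi_m(x)=\sum_{i\le m}r_i(x)^2 .$$

Each $r_i$ is convex and $(1+\|A\|)$-Lipschitz. The letter $M$ denotes constants depending only on $\alpha,\gamma,\|A\|$.

**Lemma 3.** *Each $U_i$ is nonexpansive. For $x,z\in H_1$ and $p\in\Gamma$,*

$$\|U_ix-x\|\le Mr_i(x),\qquad r_i(x)^2\le M\big(\|x-p\|^2-\|U_ix-p\|^2\big),\tag{4}$$

$$\|U_ix-z\|^2\le\|x-z\|^2+Mr_i(z)^2.\tag{5}$$

*Proof.* Both factors of (2) have the form $Gx=x-\lambda B^*g(x)$, where $g(x)=Bx-P_CBx$ and $\lambda\|B\|^2\le1$. Since $I-P_C$ is firmly nonexpansive,

$$\|Gx-Gz\|^2\le\|x-z\|^2-\lambda\|g(x)-g(z)\|^2 .$$

Thus $U_i$ is nonexpansive. With $u=x+\gamma A^*(P_{Q_i}-I)Ax$, we also obtain

$$\|x-p\|^2-\|U_ix-p\|^2\ge\gamma\, d(Ax,Q_i)^2+\alpha\, d(u,C_i)^2 .$$

Together with $\|u-x\|\le\gamma\|A\|d(Ax,Q_i)$ and $\|U_ix-u\|=\alpha d(u,C_i)$, this gives (4).

The convex function $\frac12\|g\|^2$ has gradient $B^*g$, so

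$$2\langle B^*g(x),x-z\rangle\ge\|g(x)\|^2-\|g(z)\|^2.$$

Expanding the square gives $\|Gx-z\|^2\le\|x-z\|^2+\lambda\|g(z)\|^2$. Applying this to both factors proves (5). □

**Definition 4.** Let $a$ be a unit vector in a Hilbert space $E$, let $N\ge1$, and let $c>0$. The *valve* with parameters $(a,N,c)$ adjoins to $y\in E$ the real coordinates $z_j$ and $\mu_{ij}$, where $1\le i,j\le N$ and $i\ne j$. These $N^2$ coordinates are its *cells*. The squared norm is

$$\|y\|^2+c\sum_jz_j^2+c\sum_{i\ne j}\mu_{ij}^2 .$$

Put $s=\langle y,a\rangle$. The valve has the following operations.

- $X_i$ replaces $z_i$ by $0$. For every $j\ne i$, it replaces both $z_j$ and $\mu_{ij}$ by their mean.
- $F$ replaces each of $s,z_1,\dots,z_N$ by $(s+c\sum_jz_j)/(1+cN)$.
- $K$ replaces both $\mu_{ij}$ and $\mu_{ji}$ by their mean, for all $i\ne j$.

All other coordinates, including the component of $y$ orthogonal to $a$, are unchanged. Each operation is an orthogonal projection.

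We shall interleave these operations with others that may change $y$ but not the cells. We always assume that the cells start at $0$ and that $\|y\|\le1$ throughout. By induction, **all cells remain in $[-1,1]$**.

The *outflow* $W$ during an interval of steps is the signed sum of the values $z_i$ erased by the operations $X_i$ in that interval. The quantity $s+c\sum z_j+c\sum\mu_{ij}$ is preserved by $F$ and $K$, and $X_i$ subtracts $cz_i$ from it. Hence, over any interval, the changes made to $y$ by the valve add up to

$$-\big(cW+O(cN^2)\big)\,a,\tag{6}$$

with an absolute implied constant.

The *word* of a valve in a sweep is the list of its operations in that sweep. A *run* is a block of consecutive sweeps with the same word.

## 3. Main Results

The first lemma shows that $F$ opens a valve and $K$ nearly closes it. The mechanism resembles a countercurrent heat exchanger. The operation $K$ links the cell met by $z_j$ at $X_i$ to the cell met by $z_i$ at $X_j$. If $X_i$ comes shortly after $X_j$, this pairs a coordinate that has just been erased with one that is about to be erased, in any order.

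**Lemma 5.** *Consider a run of $h$ sweeps. Suppose its word consists of $\nu$ distinct operations $X_i$ and $b$ occurrences of $F$ or $K$. Let $s_m$ be the value of $s$ at the start of sweep $m$. The following estimates hold with absolute implied constants.*

*(I) Suppose the word contains $F$ but not $K$, and $s$ oscillates by at most $\omega$ over any two consecutive sweeps of the run. Then there are numbers $\eta_m$ with $|\eta_m|\le\omega$ such that, over every initial block of sweeps of the run,*

$$W=\nu\sum_m(s_m+\eta_m)+O(\nu^2).$$

*(II) If the word contains $K$, the outflow during the run is $O(h\sqrt{\nu b}+\nu^2)$.*

*Proof.* (I) In the first sweep take $\eta_m=0$, at the cost of an error at most $2\nu$.

Consider an occurrence of $X_j$ in a later sweep $m$. The last preceding $F$ lies in sweep $m-1$ or $m$. It gives $z_j$ a value within $\omega$ of $s_m$. Let $\Lambda_j$ be the set of indices $i$ for which $X_i$ lies between this $F$ and this $X_j$. The set $\Lambda_j$ does not depend on $m$.

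For $i\in\Lambda_j$, the operation $X_i$ changes $z_j$ by the negative of the change in $\mu_{ij}$. Since $K$ is absent, $\mu_{ij}$ changes only at $X_i$. Its changes over consecutive sweeps therefore telescope to a number of modulus at most $2$. Summing over the at most $\nu^2$ pairs $(i,j)$ proves (I).

(II) The occurrences of $F$ and $K$ cut the word into at most $b+1$ segments of $X$-operations. Fix a segment of length $\ell\ge1$, and relabel so that it reads $X_1,\dots,X_\ell$. Discard its first pass, whose outflow has modulus at most $\ell$. Let $W'$ be the outflow of its remaining passes.

The cells $\mu_{ij}$ with $i,j\le\ell$ are changed only by this segment and by $K$. Since $K$ occurs between any two passes, these cells satisfy $\mu_{ij}=\mu_{ji}$ at the start of each remaining pass.

In such a pass, let $\zeta_{0j}$ be the entering value of $z_j$, and let $\zeta_{ij}$ be its value after $X_i$. Put $v_{ij}=\zeta_{ij}-\zeta_{i-1,j}$. For $d\in\mathbb Z$, define

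$$D_d=\sum_{\text{passes}}\ \sum_{i-j=d}\zeta_{ij},\qquad V_d=\sum_{\text{passes}}\ \sum_{i-j=d}v_{ij},$$

where $1\le i,j\le\ell$ and the outer sums range over the remaining passes. Then

$$|D_d|\le h\ell,\qquad D_0=0,\qquad V_0=-W',\qquad |V_d-(D_d-D_{d-1})|\le2h.\tag{7}$$

The last estimate holds because shifting $i$ by one changes at most two boundary terms in each pass.

For $i\ne j$, the number $\zeta_{ij}+v_{ij}=2\zeta_{ij}-\zeta_{i-1,j}$ is the entering value of $\mu_{ij}$, so it is symmetric in $i,j$. Moreover, $\mu_{ij}+\mu_{ji}$ is preserved by $K$ and changes by $-(v_{ij}+v_{ji})$ in a pass. Thus the sum of $v_{ij}+v_{ji}$ over the passes has modulus at most $4$. For $d\ge1$, these two facts give

$$D_d+V_d=D_{-d}+V_{-d},\qquad |V_d+V_{-d}|\le4\ell.\tag{8}$$

Put $J_d=D_{-d}-D_{d-1}$ for $d\ge1$. By (7) and (8),

$$J_1=W'+O(h),\qquad J_d-J_{d+1}=V_d+V_{-d}+O(h)=O(h+\ell).$$

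Hence $J_d=W'+O(d(h+\ell))$. The same relations give

$$J_d=(V_d-V_{-d})+(D_d-D_{d-1})=3(D_d-D_{d-1})+O(h+\ell).$$

Summing over $1\le d\le L$, we find

$$LW'=3D_L+O\big(L^2(h+\ell)\big).$$

With $L=\lceil\sqrt\ell\,\rceil$, this yields $W'=O(h\sqrt\ell+\ell^{3/2})$. Finally, sum over the segments, using $\sum\sqrt\ell\le\sqrt{(b+1)\nu}$ and $b\ge1$. □

We now assemble infinitely many valves. Let $(e_q)_{q\ge1}$ be orthonormal, and put

$$I_q=\{n:\ q^3\le n<(q+1)^3\}.$$

For $n\in I_q$, set $n^+=(q+2)^3$ and

$$\theta_n=\frac{\pi(n-q^3+1)}{2|I_q|},\qquad u_n=\cos\theta_n\,e_q+\sin\theta_n\,e_{q+1},\qquad a_n=-\sin\theta_n\,e_q+\cos\theta_n\,e_{q+1}.$$

Valve $n$ has parameters $(a_n,N_n,c_n)$, where $N_n$ and $c_n$ will be chosen later.

Let $H^{(k)}$ be the orthogonal sum of $\overline{\operatorname{span}}\{e_q:q\ge k\}$ and the cell spaces of all valves $n\ge k^3$. Put

$$H=\bigoplus_{k\ge1}H^{(k)}\cong\ell^2,\qquad x=(2^{-k}e_k)_{k\ge1}.\tag{9}$$

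We define operators on $H$, called *letters*, by their action on each summand.

- $X_{n,i}$ performs the operation $X_i$ of valve $n$.
- $Y_n$ performs $F$ of valve $n$ and $K$ of valve $n-1$.

An operation of an absent valve is read as the identity. We also admit the identity as a letter.

The two parts of $Y_n$ act on disjoint coordinates, and each valve occurs in finitely many summands. Hence every letter is an orthogonal projection onto a subspace of finite codimension. A vector fixed by all $X_{n,i}$ has all its cells equal to zero. If it is also fixed by all $Y_n$, its component in $H^{(k)}$ is orthogonal to every $a_n$ with $n\ge k^3$, so it vanishes. Thus the ranges of the letters intersect in $\{0\}$.

Given a sequence $U_1,U_2,\dots$ of letters, we use the following notation.

- $\tau_n$ is the position of the first occurrence of $Y_n$, and $\tau_n^*=\tau_{n^+}$.
- $\nu_n$ and $\nu_n^*$ count the occurrences of the letters $X_{n,i}$, $1\le i\le N_n$, in the first $\tau_n$ and $\tau_n^*$ positions, respectively.
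- $b_n$ counts the occurrences of $Y_n$ or $Y_{n+1}$ in the first $\tau_n^*$ positions.

**Lemma 6.** *Fix a sequence of letters and a schedule. Suppose that, for all large $n$, we have $\tau_n<\tau_{n+1}<\infty$ and no $X_{n,i}$ occurs twice in the first $\tau_n^*$ positions. Suppose also that*

$$\varepsilon_n:=c_n\tau_n^*\sqrt{\nu_n^*b_n}+c_nN_n^2\big(\nu_n^*+b_n+\Delta(\tau_n^*)\big)+e^{-c_n\nu_n(\tau_{n+1}-\tau_n)}=O(n^{-2}).\tag{10}$$

*Then the iterates (3) from the point (9) do not converge in norm.*

*Proof.* Choose $k$ so large that the hypotheses hold and $\varepsilon_n\le1$ for all $n\ge k^3$. By linearity, it suffices to study $H^{(k)}$ with starting point $e_k$. Let $y$ denote the component of the iterate in $\overline{\operatorname{span}}\{e_q:q\ge k\}$. The cells start at zero and $\|y\|\le1$ throughout. The implied constants below do not depend on $k$.

The word of valve $l$ changes only at a rearrangement or when one of its letters is added. Its first $\tau_l^*$ sweeps therefore split into at most

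$$1+\nu_l^*+b_l+\Delta(\tau_l^*)\tag{11}$$

runs. Note that $b_l\ge2$.

Fix $q\ge k$ and $n\in I_q$. Call the sweeps $\tau_n\le m<\tau_{n+1}$ *stage $n$*. We follow the projection $w$ of $y$ onto the plane spanned by $e_q,e_{q+1}$.

*The other valves.* A valve $l>n$ has not yet received $F$, so it does not change $y$. A valve $l<(q-1)^3$ changes $y$ only in a direction orthogonal to the plane.

Every remaining valve $l\ne n$ satisfies $l<n$ and $l\in I_{q-1}\cup I_q$. Its word contains $K$ throughout the stage, and $\tau_l^*\ge\tau_{n+1}$. An interval of steps in the stage consists of runs and at most two incomplete sweeps. By (6), (11) and Lemma 5(II), valve $l$ moves $y$ by $O(\varepsilon_l)$ over any such interval.

There are $O(q^2)$ of these valves, each with $\varepsilon_l=O(q^{-6})$. Thus all valves other than $n$ together move $w$ by $O(q^{-4})$ over any interval in the stage.

*Valve $n$.* Its word contains $F$ but not $K$. Put $s=\langle y,a_n\rangle$. By (6) and the preceding estimate, $s$ oscillates by $O(q^{-4})$ over any two consecutive sweeps of the stage.

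Let $\lambda_m$ be $c_n$ times the number of $X$-operations of valve $n$ in sweep $m$. Then $c_n\nu_n\le\lambda_m\le1$. Apply Lemma 5(I) to the successive runs and use (6) and (11). For $\tau_n\le m\le\tau_{n+1}$, we obtain

$$s_m=\sigma_m+O(q^{-4}),\qquad \sigma_m:=s_{\tau_n}-\sum_{j=\tau_n}^{m-1}\lambda_j(s_j+\eta_j),\qquad \eta_j=O(q^{-4}).$$

Consequently,

$$\sigma_{m+1}=(1-\lambda_m)\sigma_m+\lambda_m\,O(q^{-4}).$$

Iterating this convex combination gives

$$|s_{\tau_{n+1}}|\le e^{-c_n\nu_n(\tau_{n+1}-\tau_n)}+O(q^{-4})=O(q^{-4}).$$

Valve $n$ does not change $\langle y,u_n\rangle$. Hence stage $n$ replaces $w$ by its projection onto $\mathbb Ru_n$, up to an error $O(q^{-4})$.

*A quarter turn.* Let $\rho_q=\langle y,e_q\rangle$ at the start of sweep $\tau_{q^3}$. No earlier operation has changed the $e_{q+1}$-coordinate, so $w=\rho_qe_q$ at that time. Composing the $|I_q|=3q^2+3q+1$ stages gives

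$$\rho_{q+1}=\Big(\cos\frac{\pi}{2|I_q|}\Big)^{|I_q|}\rho_q+O(q^{-2})=\rho_q+O(q^{-2}).$$

Since $\rho_k=1$, a sufficiently large $k$ ensures $\rho_q\ge1/2$ for all $q\ge k$. Norm convergence would force $\rho_q\to0$, because $(e_q)$ is orthonormal. □

**Theorem 7.** *There exist closed subspaces $C_1,C_2,\dots$ of $\ell^2$, of finite codimension and with intersection $\{0\}$, and a point $x\in\ell^2$ with the following property. For every schedule satisfying*

$$\Delta(m)=O\big(m/(\log m)^{27}\big),$$

*in particular for every fixed order, the iterates (3) with $U_i=P_{C_i}$ do not converge in norm.*

*Proof.* Take

$$N_n=n^6,\qquad \tau_n=\lceil\exp(n^{1/3})\rceil+(n+1)^7,\qquad c_n=\frac1{n^5\tau_n}.$$

Put $Y_n$ in position $\tau_n$, and put $X_{n,1},\dots,X_{n,N_n}$ in the $N_n$ positions just before it. These blocks are disjoint because $\tau_n-\tau_{n-1}>n^6$ for $n\ge2$. Fill all other positions with the identity. Let $C_i$ be the range of the $i$th letter, and let $x$ be given by (9).

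We have $\nu_n=\nu_n^*=n^6$ and $b_n=2$. Since $(n^+)^{1/3}\le n^{1/3}+2$, we also have $\tau_n^*=O(\tau_n)$. It follows that $\Delta(\tau_n^*)=O(\tau_nn^{-9})$.

The first term of (10) is $O(n^{-5}n^3)=O(n^{-2})$. The second is

$$\frac{n^7}{\tau_n}\,O\big(n^6+\tau_nn^{-9}\big)=O(n^{-2}).$$

For large $n$, $\tau_{n+1}-\tau_n\ge\tau_nn^{-2/3}/4$, so the third term is at most $\exp(-n^{1/3}/4)$. Lemma 6 applies. □

**Theorem 8.** *There exist a point $x\in\ell^2$ and a probability distribution on a countable set of closed subspaces of finite codimension in $\ell^2$ with the following property. If $C_1,C_2,\dots$ are independent samples from this distribution, then almost surely:*

*(I) $P_{C_m}\cdots P_{C_1}x\to0$ in norm;*

*(II) for every schedule with $\Delta(m)=O(m^{1-\delta})$ for some $\delta\in(0,1]$, the iterates (3) with $U_i=P_{C_i}$ do not converge in norm.*

*The schedule in (II) may depend on the entire sample. In particular, (II) applies to the triangular order.*

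*Proof.* Put

$$T_n=2^{n^2},\qquad G_n=2^{\lceil n^{7/4}\rceil},\qquad N_n=G_n^3,\qquad c_n=\frac1{G_nT_n}.$$

Give $Y_n$ probability $\kappa/T_n$ and each $X_{n,i}$ probability $\kappa G_n/(N_nT_n)$, where $\kappa>0$ makes the total equal to one. Let $C_i$ be the range of the $i$th sampled letter, and let $x$ be given by (9).

(I) This is a standard martingale computation. Write $y_m=P_{C_m}\cdots P_{C_1}x$, with $y_0=x$. The operator $\bar P=\mathbb EP_{C_1}$ is a positive contraction. It has no nonzero fixed vector, because the ranges of the letters intersect in $\{0\}$. Hence $\bar P^m\to0$ strongly.

The martingale differences $\xi_m=y_m-\bar Py_{m-1}$ satisfy

$$\sum_m\mathbb E\|\xi_m\|^2\le\sum_m\mathbb E\|y_m-y_{m-1}\|^2\le\|x\|^2.$$

By orthogonality and dominated convergence,

$$\mathbb E\|y_m\|^2=\|\bar P^mx\|^2+\sum_{j\le m}\mathbb E\|\bar P^{m-j}\xi_j\|^2\longrightarrow0.$$

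Since $\|y_m\|$ is nonincreasing, it tends to zero almost surely.

(II) Put $t_n=(n^+)^2T_{n^+}$. Since $(n^+)^2-n^2=O(n^{5/3})$ and $5/3<7/4<2$,

$$t_n=T_nG_n^{o(1)},\qquad G_n=T_n^{o(1)}.$$

Each of the following statements fails with probability $O(n^{-2})$.

- We have $T_n/n^2\le\tau_n\le n^2T_n$. This follows from a union bound and Markov's inequality.
- The first $t_n$ positions contain at most $n^2t_nG_n/T_n$ letters of the form $X_{n,i}$, and at most $n^2t_n/T_n$ letters equal to $Y_n$ or $Y_{n+1}$. This follows from Markov's inequality.
- No $X_{n,i}$ occurs twice in the first $t_n$ positions. The probability of a repetition is at most $N_n\big(t_n\kappa G_n/(N_nT_n)\big)^2=G_n^{-1+o(1)}$.
- The first $\lfloor T_n/n^2\rfloor$ positions contain at least $\kappa G_n/(2n^2)$ letters of the form $X_{n,i}$. This follows from Chebyshev's inequality.

By the Borel–Cantelli lemma, almost surely all four statements hold for all large $n$. Fix such a sample. For large $n$,

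$$\tau_n^*\le t_n,\qquad \tau_{n+1}-\tau_n\ge2^nT_n,\qquad \nu_n\ge\frac{\kappa G_n}{2n^2},\qquad \nu_n^*\le G_n^{1+o(1)},\qquad b_n\le G_n^{o(1)}.$$

For any schedule as in (II), the three terms of (10) are therefore at most

$$G_n^{-1/2+o(1)},\qquad T_n^{-\delta+o(1)},\qquad \exp\big(-\kappa2^{n-1}/n^2\big),$$

respectively. Lemma 6 applies. □

We return to the general problem (1) and the mappings (2). The next lemma shows that a freshly shuffled sweep detects the residuals of all its constraints, with a constant independent of their number.

**Lemma 9.** *Fix $v_0\in H_1$ and $p\in\Gamma$. Let $\pi$ be a uniformly random ordering of $\{1,\dots,m\}$, and put $v_t=U_{\pi(t)}v_{t-1}$. Then*

$$\frac1m\sum_{t=0}^{m-1}\mathbb E\,\Phi_m(v_t)\le M\big(\|v_0-p\|^2-\mathbb E\|v_m-p\|^2\big).$$

*Proof.* Fix $i\le m$. Let $w_0=v_0,w_1,\dots,w_{m-1}$ be the trajectory obtained by deleting $i$ from $\pi$. Let $\theta$ be the number of indices preceding $i$ in $\pi$. Then $\theta$ is uniform on $\{0,\dots,m-1\}$ and independent of $(w_t)$.

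Put $\beta_i=r_i(v_\theta)$. Since $v_\theta=w_\theta$,

$$\mathbb E\beta_i^2=\frac1m\sum_{t=0}^{m-1}\mathbb E\,r_i(w_t)^2.\tag{12}$$

For $t\le\theta$ we have $v_t=w_t$. For $t>\theta$, nonexpansiveness and (4) give

$$\|v_t-w_{t-1}\|\le\|U_iv_\theta-v_\theta\|\le M\beta_i.$$

Since $r_i$ is Lipschitz, it follows that

$$\sum_{t=0}^{m-1}r_i(v_t)^2\le3\sum_{t=0}^{m-1}r_i(w_t)^2+Mm\beta_i^2 .$$

Divide by $m$, take expectations, use (12), and sum over $i$. This bounds the left side of the assertion by $M\,\mathbb E\sum_i\beta_i^2$. Finally, (4) gives

$$\sum_i\beta_i^2=\sum_{t=1}^mr_{\pi(t)}(v_{t-1})^2\le M\big(\|v_0-p\|^2-\|v_m-p\|^2\big).\qquad\square$$

**Theorem 10.** *Suppose $\Gamma\ne\emptyset$, let $U_i$ be given by (2), and fix $x\in H_1$ and $\mathcal R\subset\mathbb N$. Consider a random schedule such that, for each $m\in\mathcal R$, the ordering $\pi_m$ is uniform and independent of $\pi_1,\dots,\pi_{m-1}$. No other condition is imposed on the schedule.*

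*(I) If $\mathcal R=\mathbb N$, the iterates (3) almost surely converge weakly to a point of $\Gamma$.*

*(II) Suppose $\sum_{m\in\mathcal R}1/m=\infty$. Suppose also that, for some $p\in\Gamma$, every $C_i$ is symmetric about $p$ and every $Q_i$ is symmetric about $Ap$. Then the iterates almost surely converge in norm to a point of $\Gamma$. If all the sets are affine, the symmetry assumption holds and the limit is $P_\Gamma x$.*

*Proof.* By (4), the iterates are Fejér monotone with respect to $\Gamma$, and their step lengths are square summable.

Let $p_m$ minimize $\Phi_m$ among $x_{m,0},\dots,x_{m,m-1}$. Apply Lemma 9 conditionally on the past for each $m\in\mathcal R$. Summing and using Fejér monotonicity, we get

$$\mathbb E\sum_{m\in\mathcal R}\Phi_m(p_m)\le M\,d(x,\Gamma)^2.\tag{13}$$

Fix an outcome for which this series converges.

(I) Let $v$ be any iterate of sweep $m+1$. Between $p_m$ and $v$, each index $i\le m$ is used at most twice, and $m+1$ is used at most once. Let $\delta_m$ be the length of the step with index $m+1$ in that sweep. Applying (5) with $z=p_m$ to all the other steps gives

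$$\|v-p_m\|\le M\sqrt{\Phi_m(p_m)}+\delta_m\longrightarrow0.$$

For every fixed $i$ we have $r_i(p_m)\to0$, so $r_i$ tends to zero along the whole sequence of iterates. Each $r_i$ is weakly lower semicontinuous. Thus all weak sequential cluster points lie in $\Gamma$, and weak convergence follows.

(II) After translation, assume $p=0$. Then every $r_i$ is even, and the norms of the iterates decrease to some $\rho\ge0$. Since $\sum_{m\in\mathcal R}1/m=\infty$, there is an infinite set $\mathcal R'\subset\mathcal R$ along which $m\Phi_m(p_m)\to0$.

Fix an iterate $v$ and a large $m\in\mathcal R'$. The steps from $v$ to $p_m$ use only indices $i\le m$, each at most $m$ times. Applying (5) to them with $z=-p_m$ yields

$$4\|p_m\|^2\le\|v+p_m\|^2+Mm\Phi_m(p_m).$$

By the parallelogram identity,

$$\limsup_{\mathcal R'\ni m\to\infty}\|v-p_m\|^2\le2\big(\|v\|^2-\rho^2\big).$$

Hence any two iterates $v,v'$ satisfy

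$$\|v-v'\|\le\sqrt{2(\|v\|^2-\rho^2)}+\sqrt{2(\|v'\|^2-\rho^2)}.$$

The sequence is therefore Cauchy. Its limit lies in $\Gamma$, because $r_i(p_m)\to0$ along $\mathcal R'$ for every $i$. In the affine case every step is orthogonal to $\Gamma-\Gamma$, so the limit is $P_\Gamma x$. □

**Corollary 11.** *Shuffle the list uniformly and independently at prescribed sweeps $m_1<m_2<\cdots$. At every other sweep, keep the previous order and append the new index.*

*(I) If $m_{j+1}-m_j=O(\log m_j)$, then for every sequence of closed subspaces of a Hilbert space and every starting point, the projections almost surely converge in norm.*

*(II) If $m_{j+1}-m_j\ge(\log m_j)^{27}$ for all large $j$, then for the subspaces and starting point of Theorem 7, norm convergence fails for every outcome of the shuffles.*

*Proof.* In (I), $m_j=O(j\log j)$, so $\sum_j1/m_j=\infty$ and Theorem 10(II) applies. In (II), counting the shuffles before and after $\sqrt m$ separately gives $\Delta(m)=O(m/(\log m)^{27})$. □

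**Remark 12.** The symmetry assumption in Theorem 10(II) cannot simply be dropped. Hundal [20] found two closed convex sets whose alternating projections converge weakly but not in norm. Take these as $C_1,C_2$, make all other constraints trivial, and set $\alpha=1$. Start from a point of his orbit lying in $C_1$. Every schedule then follows that orbit, with repetitions.

Corollary 11 places the admissible time between shuffles on a polylogarithmic scale, but does not determine the best exponent. Also, the subspaces in Theorems 7 and 8 have finite but unbounded codimensions. We do not know whether such examples exist with hyperplanes alone.
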